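\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Reg}{\mathcal{R}}

\title{Action Capacity and the Price of Decision Frequency in\\ Continuous-Time Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The more often a reinforcement learning (RL) agent acts, the fainter the trace each action leaves on its return distribution.
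Rescaled advantages and superiorities magnify this trace, but they do not tell us how much experience an agent needs.
We determine that amount for policy search in diffusions with controlled drift and unknown dynamics and rewards.
At decision frequency $\omega$, competing with a given class of policies takes $\omega^{(1+o(1))C}$ episodes in the worst case, where $C$ is the Shannon capacity of the channel through which actions reach the state during one episode.
Above this threshold, the minimax regret tends to zero.
Below it, the regret tends to its largest possible value, however adaptively the agent explores.
The threshold is the same for every atomless distortion risk measure, and the frequency and the horizon may grow at any relative speed.
For risk-neutral agents, we also find the shape of the transition, which is Gaussian.
When actions control volatility, no power of $\omega$ is enough.
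\end{abstract}

\section{Introduction}

A controller that trades, steers, or balances acts once every $h$ units of time on a system that keeps moving between its decisions.
Raising the decision frequency $\omega:=1/h$ gives it finer control, but weakens the effect of any single action.
Baird \cite{baird} observed that this makes action values hard to tell apart, and he proposed learning rescaled advantages instead.
Tallec et al.\ \cite{tallec} brought both the diagnosis and the remedy to deep reinforcement learning (RL).

Wiltzer et al.\ \cite{wiltzer} carried this program to distributional RL.
They showed that the Wasserstein distance between action-conditioned return distributions also vanishes with $h$, as slowly as $h^{1/2}$ when actions control volatility, and they introduced the \emph{superiority} to compensate.
They found that existing methods keep either the mean or the variance of their estimates at order one, never both.
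They closed by asking for a risk-neutral algorithm that is robust to $h$.

These findings concern particular representations, and changing a representation adds no information to the data.
This leaves a more basic question: how many episodes does the \emph{best possible} agent need at frequency $\omega$?
For horizon $T$ and action set $\A$, the classical model-free guarantee is of order $|\A|^{\omega T}$ \cite{kmn}.
We show that the answer is governed by a distributional action gap, measured in relative entropy and summed over the episode.
Our contributions are the following.

\textbf{A Capacity Theorem.}
First, we define the \emph{action capacity} $C$ of a class of drift-controlled diffusions.
It is proportional to $T$ and does not depend on $h$.
We prove that $\omega^{(1+\varepsilon)C}$ episodes suffice for policy search, and that with $\omega^{(1-\varepsilon)C}$ episodes every agent fails completely on some instance.
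The lower bound permits any form of adaptive exploration.

\textbf{The Shape of the Transition.}
Second, we show that the high-frequency, risk-neutral minimax regret after $\omega^\alpha$ episodes is $\Phi(\sqrt{2C}-\sqrt{2\alpha})+O(\alpha^{-1/7})$, where $\Phi$ is the Gaussian CDF.
This regret is positive for every $C$ and $\alpha$.
Hence, no algorithm is robust to $h$ on the whole class.

\textbf{An Algorithm That Attains Capacity.}
Third, we give a model-free procedure with the optimal exponent.
It explores with a nearly capacity-achieving action distribution, and it estimates return distributions using low-degree polynomials of importance ratios.

\textbf{Controlled Volatility.}
Fourth, we show that the mechanism behind action gaps of order $h^{1/2}$ restores the exponential cost $2^{\omega T}$, even when two actions differ arbitrarily little in volatility.

\section{Setting}
\label{s:setting}

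\textbf{Notation:}
Throughout, $Z$ is a standard Gaussian with density $\phi$ and CDF $\Phi$.
The Hermite polynomials are defined by $e^{xz-x^2/2}=\sum_{j\ge0}x^j\He_j(z)/j!$.
The $j$th elementary symmetric polynomial is $e_j$, so that $\prod_k(1+x_k)=\sum_{j\ge 0}e_j(x)$.
All functions are measurable.
The letter $K$ denotes a finite constant that may change from line to line.

\subsection{Continuous-Time MDPs}

We use the finite-horizon Markov decision processes (MDPs) of \cite{wiltzer}.
The action set $\A$ is finite, with at least two elements.
The state starts from some law on $\R^n$ and, while action $a$ is applied, follows
\[
\dd X_t=b(t,X_t,a)\,\dd t+\sigma(t,X_t,a)\,\dd B_t .
\]
Here $B$ is a Brownian motion, and $b$ and $\sigma$ satisfy Lipschitz and linear growth bounds in the state that do not depend on $(t,a)$.
The return is $G:=\int_0^Tr(t,X_t)\,\dd t+f(X_T)$.
We absorb any discounting into $r$ and $f$, and we assume that $G\in[0,1]$.

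An episode has $H:=T/h$ decisions, at times $t_k:=kh$ for $0\le k<H$.
A \emph{policy} $\pi$ specifies a distribution $\pi_k$ on $\A$ as a function of the state path up to $t_k$.
The action $A_k\sim\pi_k$ is held until $t_{k+1}$.
We write $\eta^\pi$ for the resulting law of $G$.
An \emph{open-loop} policy is a fixed sequence $w\in\A^H$.

Except in Theorem \ref{thm:vol}, actions enter as follows.

\begin{assumption}
\label{a:drift}
The set $\A$ lies in $\R^m$, the diffusion $\sigma$ does not depend on the action, and
\[
b(t,x,a)=b_0(t,x)+\sigma(t,x)\Gamma(t,x)a,\qquad \|\Gamma(t,x)\|_{\mathrm{op}}\le L,
\]
for some vector field $b_0$ and some $n\times m$ matrix field $\Gamma$.
\end{assumption}

The diffusion may be degenerate.
If $\sigma$ is action-independent and uniformly elliptic and $b$ is bounded, then Assumption \ref{a:drift} holds for some $L$ once actions are identified with standard basis vectors.
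We regard $\A$ and $L>0$ as fixed.

\subsection{Policy Search}

Policies are ranked by a distortion risk measure $\rho_\beta(\eta):=\int F_\eta^{-1}\,\dd\beta$, where $F_\eta$ is the CDF of $\eta$ and $\beta$ is a probability measure on $[0,1]$.
We assume that $\beta$ has no atoms.
This covers every conditional value-at-risk and the risk-neutral case, in which $\beta$ is uniform.

A \emph{learner} is given $T$, $h$, $\A$, $L$, $\beta$, and a finite class of policies $\Pi$.
It does not know the dynamics or the rewards.
It runs $N$ episodes and observes every state path and reward in full.
Each of its actions may be any randomized function of everything it has seen.
It then outputs a policy $\hat\pi$, which need not belong to $\Pi$.

\begin{definition}
The \emph{minimax regret} after $N$ episodes is
\[
\Reg(N):=\sup_{n,\,\Pi}\ \inf_{\text{\rm learners}}\ \sup_{\text{\rm MDPs}}\ \E\Big[\max_{\pi\in\Pi}\rho_\beta(\eta^\pi)-\rho_\beta(\eta^{\hat\pi})\Big].
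\]
The outer supremum is over state dimensions $n$ and classes with $|\Pi|\le|\A|^H$.
The inner one is over MDPs on $\R^n$ satisfying Assumption \ref{a:drift}.
Non-integer $N$ are rounded down.
\end{definition}

Note that $\Reg(N)\le1$.
The cap on $|\Pi|$ is chosen to admit the class of all open-loop policies.
Our upper bounds depend on $\Pi$ only through $\log|\Pi|$.

\section{The Action Capacity}
\label{s:capacity}

Let $R$ be the radius of the smallest Euclidean ball containing $\A$.
Translating $\A$ only changes $b_0$, so we center this ball at the origin.
By Girsanov's theorem, holding any action for time $h$ yields a path law whose relative entropy with respect to the one with drift $b_0$ is at most $\frac12L^2R^2h$.
This gap vanishes with $h$, but its sum over the $H$ decisions does not.

\begin{definition}
The \emph{action capacity} is $C:=\frac12L^2R^2T$.
\end{definition}

The center of a smallest enclosing ball is a convex combination of the points on its boundary.
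So there is a distribution $\mu^\star$ on $\A$ with mean zero that is supported on $\{|a|=R\}$.
In the limit $h\downarrow0$, the number $C$ is the Shannon capacity, in nats, of the channel $\dd Y_t=La\,\dd t+\dd B_t$ on $[0,T]$ with inputs in $\A$, and $\mu^\star$ achieves it (cf.\ \cite{kzz}).
This explains the name; our proofs do not use it.

Our main result identifies $C$ as the exponent of $\omega$ in the sample complexity of policy search.

\begin{theorem}
\label{thm:capacity}
Fix $\beta$ and $\varepsilon\in(0,1)$.
As $\omega\to\infty$ and $T\to\infty$, at any relative speed,
\[
\Reg\big(\omega^{(1+\varepsilon)C}\big)\to0\qquad\text{and}\qquad\Reg\big(\omega^{(1-\varepsilon)C}\big)\to1 .
\]
\end{theorem}

All proofs are in Appendix \ref{app:proofs}.
Theorem \ref{thm:capacity} separates two quantities that discrete-time RL merges into one horizon $H=\omega T$.
Physical time enters the exponent, while frequency enters only the base.
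Our next result looks inside the transition.

\begin{theorem}
\label{thm:profile}
Let $\beta$ be uniform.
There is a universal constant $K$ such that, for all fixed $T>0$ and $\alpha>0$,
\[
\limsup_{h\downarrow0}\Big|\Reg(\omega^\alpha)-\Phi\big(\sqrt{2C}-\sqrt{2\alpha}\big)\Big|\le K\alpha^{-1/7}.
\]
Moreover, $\liminf_{h\downarrow0}\Reg(\omega^\alpha)>0$.
\end{theorem}

Thus, for large $C$, the exponent $\alpha=C+s\sqrt{2C}$ buys a regret of about $\Phi(-s)$.
No fixed power of $\omega$ drives the regret to zero, however short the episode.

Finally, we drop Assumption \ref{a:drift}.
The MDP that exhibits action gaps of order $h^{1/2}$ in \cite{wiltzer} has no drift, and its actions scale the volatility.
One might hope that larger gaps make learning easier.
In the worst case, the opposite holds, because quadratic variation lets the environment read every action exactly.

\begin{theorem}
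\label{thm:vol}
Let $\A=\{0,1\}$, let $\varsigma_0,\varsigma_1\ge0$ be distinct, and let $\Pi=\A^H$.
Every learner has risk-neutral regret at least $1-(N+1)2^{-\omega T}$ in some MDP on $\R^2$ with $b=0$ and $\sigma(t,x,a)=\varsigma_a\sigma_0(t,x)$.
\end{theorem}

\section{Learning at Capacity}
\label{s:learning}

In this section, we construct the learner behind our upper bounds.
It explores by drawing actions independently from a distribution $\mu$ with full support.
Let $\bar a$ be the mean of $\mu$, and put $R_\mu:=\max_{a\in\A}|a-\bar a|$.
Mixing $\mu^\star$ with a little of the uniform distribution brings $R_\mu$ arbitrarily close to $R$.

Given a policy $\pi$, the learner can compute the centered importance ratios
\[
I_k:=\frac{\pi_k(A_k)}{\mu(A_k)}-1 .
\]
The quantity $\E[I_k\mathbf 1\{G\le z\}]$ is the change in the return CDF caused by following $\pi$ at decision $k$ alone.
It is the CDF counterpart of the superiority, averaged over histories.
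Products of $j$ distinct ratios measure interactions among $j$ decisions.
Each $I_k$ has size of order one, but the part of it that the state path can detect is small.

\begin{lemma}
\label{lem:ratios}
Fix $\mu$ and $v>L^2R_\mu^2$.
There are $K$ and $h_0>0$, depending only on $\mu,v,L,\A$, such that the following holds for $h\le h_0$.
For every MDP satisfying Assumption \ref{a:drift} and every policy $\pi$, there are functions $S_k\ge-1$ of the path up to $t_{k+1}$ such that, under exploration:
\begin{enumerate}
\item[(i)] $\prod_k(1+S_k)$ is the density of the law of $X$ under $\pi$;
\item[(ii)] $\E[F(I)\mid X]=F(S)$ for every multilinear polynomial $F$;
\item[(iii)] given the path up to $t_k$, the variable $S_k$ has mean zero, variance at most $vh$, and fourth moment at most $Kh^2$.
\end{enumerate}
\end{lemma}

A learner who knew the dynamics could weight its episodes by $\prod_k(1+S_k)$, whose second moment is at most $e^{vT}$ however high the frequency.
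Our learner sees only $I$, and a weight of degree $d$ in $I$ has second moment of order $\omega^d$.
So we look for a polynomial $F$ of the smallest possible degree such that $F(S)$ is close to $\prod_k(1+S_k)$.

\subsection{Low-Degree Weights}

At high frequency, this becomes a problem about one Gaussian variable.
For $\lambda>0$, let
\[
\mathsf E_d(\lambda):=\min_{\deg p\le d}\E\big|e^{\lambda Z-\lambda^2/2}-p(Z)\big|=\min_{\deg p\le d}\int\big|\phi(z-\lambda)-p(z)\phi(z)\big|\,\dd z .
\]
Write a minimizer as $p=\sum_{j\le d}c_j\lambda^j\He_j/j!$, and define $F_{d,\lambda}:=\sum_{j\le d}c_je_j$.

\begin{lemma}
\label{lem:block}
Fix $d$, $\lambda$, and $K$.
Let $S$ be a sequence of at most $H_0$ martingale differences, with conditional variances at most $\lambda^2/H_0$ and conditional fourth moments at most $K/H_0^2$.
Then, uniformly over such sequences,
\[
\E\Big|\prod_k(1+S_k)-F_{d,\lambda}(S)\Big|\le\mathsf E_d(\lambda)+o(1)\quad\text{as}\quad H_0\to\infty .
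\]
\end{lemma}

Functions of the form $p\phi$ with $\deg p\le d$ can reproduce a bump inside $[-\sqrt{2d},\sqrt{2d}]$, and they are negligible outside this interval.
The next lemma makes both halves precise.
The first half gives our upper bounds, and the second gives our lower bounds.

\begin{lemma}
\label{lem:edge}
There are universal constants $K$ and $d_0$ such that, for all $d\ge d_0$ and $\lambda>0$, with $\delta:=d^{-1/7}$:
\begin{enumerate}
\item[(a)] $\mathsf E_d(\lambda)\le\Phi(\lambda-\sqrt{2d})+K\delta$;
\item[(b)] there is a Lipschitz function $g:\R\to[\delta,1-\delta]$ with
\begin{equation}
\label{eq:orth}
\E[g(Z)\He_j(Z)]=0\quad\text{for }1\le j\le d,
\end{equation}
such that $\E g(Z)=2\delta$ and $\E g(\lambda+Z)\ge\Phi(\lambda-\sqrt{2d})-K\delta$.
\end{enumerate}
\end{lemma}

A whole episode has $\lambda\approx\sqrt{2C}$, so the critical degree is $d=C$.
Lemma \ref{lem:block} requires $\lambda$ to stay fixed as $h\downarrow0$.
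To let $T$ grow freely, we cut the episode into blocks of fixed duration and spend a small extra degree on correcting their errors.

\begin{proposition}
\label{prop:concat}
For every $\varepsilon>0$, there are a distribution $\mu$ and multilinear polynomials $F=F^{(T,h)}$ such that
\[
\E\Big|\prod_k(1+S_k)-F(S)\Big|\to0\qquad\text{and, eventually,}\qquad\E[F(I)^2]\le\omega^{(1+\varepsilon)C},
\]
as $\omega,T\to\infty$, uniformly over policies and MDPs satisfying Assumption \ref{a:drift}.
\end{proposition}

\subsection{Algorithmic Considerations}

Given $\mu$, a multilinear polynomial $F$, and a tolerance $\delta\in(0,1)$, the learner proceeds in three steps.
Let $z_i:=i/q$ for $1\le i\le q:=\lceil1/\delta\rceil$.
\begin{enumerate}
\item Run $N$ episodes with independent actions drawn from $\mu$.
\item For each $\pi\in\Pi$ and each $i$, compute a median-of-means estimate $\hat F^\pi_i$ of the expectation of
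\[
\tfrac12+F(I)\big(\mathbf 1\{G\le z_i\}-\tfrac12\big).
\]
\item Output a policy in $\Pi$ that maximizes $q^{-1}\sum_i\beta\big((\hat F^\pi_i,\infty)\big)$.
\end{enumerate}
Let $\beta^*(x):=\sup_u\beta([u,u+x])$.
Since $\beta$ has no atoms, $\beta^*(x)\to0$ as $x\downarrow0$.

\begin{proposition}
\label{prop:select}
Suppose that $\E|\prod_k(1+S_k)-F(S)|\le\epsilon$ and $\E[F(I)^2]\le W$ for all $\pi\in\Pi$, where $W\ge1$.
If $N\ge KW\delta^{-2}\log(2|\Pi|/\delta)$, for a universal $K$, then the expected regret of this learner is at most $2\beta^*(\epsilon/2+\delta)+3\delta$.
\end{proposition}

The procedure uses states only to evaluate the policies in $\Pi$.
It enumerates $\Pi$, so its guarantee is statistical and not computational.

\section{Hard Instances}
\label{s:hard}

For the lower bounds, we hide a random codeword $w\in\A^H$ in the MDP.
The return depends on the actions essentially through their correlation with $w$.
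For a learner ignorant of $w$, this correlation is of order $H^{-1/2}$.
Condition \eqref{eq:orth} makes the first $d$ derivatives of the dependence vanish, so an episode reveals only about $\omega^{-(d+1)}$ nats.

The learner also sees the state, which must not give $w$ away.
We arrange this in two different families.
Both satisfy Assumption \ref{a:drift} and have $r=0$.

\textbf{Smooth instances.}
Here $X_0=0$, $\sigma$ is the identity, the drift is bounded by $LR$ and does not depend on the state, and $f$ has a Lipschitz constant independent of $h$.
The dimension is large.

\textbf{Low-dimensional instances.}
Here $n=m+2$, which is three for scalar actions.
The matrix $\sigma$ is constant, and $b$ is bounded and Lipschitz in the state with constants independent of $h$.
The initial law is widely spread, and $f$ is irregular.

\begin{proposition}
\label{prop:converse}
Let $g:\R\to[\theta,1-\theta]$, with $\theta>0$, be Lipschitz and satisfy \eqref{eq:orth}.
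Let $H\ge8C$, $N\ge0$, and $\epsilon\in(0,1)$.
In either family, there are a random MDP and a random $w\in\A^H$ such that
\[
\E\big[\eta^w(\{1\})\big]\ge\E g(\sqrt{2C}+Z)-2\epsilon,
\]
while every learner using $N$ episodes satisfies
\[
\E\big[\eta^{\hat\pi}((0,1])\big]\le\E g(Z)+\Big(\frac{2(N+1)}{\theta}\Big)^{1/2}\Big(\frac{4C}{H}\Big)^{(d+1)/2}+2\epsilon .
\]
\end{proposition}

Note that $4C/H=2L^2R^2/\omega$.
The lower bounds in Theorems \ref{thm:capacity} and \ref{thm:profile} therefore hold within each family, even when the learner only has to compete with open-loop policies.

\section{Related Work}

Sensitivity to decision frequency has mostly been studied one method at a time: for $Q$-learning \cite{baird,tallec}, for policy gradients \cite{munos,park}, and for distributional agents \cite{wiltzer}.
Two recent works obtain guarantees that do not deteriorate as $h\downarrow0$.
Mou \cite{mou} assumes ellipticity and function classes that approximate values and advantages.
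Blanchet et al.\ \cite{blanchet} assume stable, regular critics, and verify this for parametric drifts.
Our lower bounds show that some such structure is necessary, and Theorem \ref{thm:capacity} gives the cost of doing without it.

Our learning problem is that of Kearns et al.\ \cite{kmn}, now called agnostic RL \cite{jia}.
Its exponential cost is unavoidable in general MDPs \cite{kal}, and Theorem \ref{thm:vol} embeds that familiar combination lock in an SDE.
The closest analogue of Theorem \ref{thm:capacity} that we know is due to Sekhari et al.\ \cite{sekhari}.
For MDPs of rank $d$, they obtain upper and lower bounds that are powers of $H$ with exponents of order $d$.
We borrow from such lower bounds the device of observations that never repeat.
The capacity of the channel from actions to states is known as empowerment \cite{klyubin}, and is usually used as an intrinsic reward.

Expanding a policy's value in products of centered importance ratios is due to Tang et al.\ \cite{tang}.
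Farias et al.\ \cite{farias} use a related expansion when interventions change transitions only slightly.
We use the same building blocks, with coefficients chosen by $L^1$ approximation in place of Taylor truncation.
Importance-weighted return CDFs appear in \cite{chandak}.
Chatterjee and Diaconis \cite{cd} show that importance sampling with a known, concentrated log-likelihood ratio needs about $e^{\mathrm{KL}}$ samples.
Theorem \ref{thm:capacity} has the same form, with $\omega$ in place of $e$.

Lastly, three of our tools have older sources.
The interval $[-\sqrt{2d},\sqrt{2d}]$ is the Mhaskar--Rakhmanov--Saff interval of the Gaussian weight \cite{ms}.
Hidden directions with matched moments, and their duality with $L^1$ approximation, are standard in statistical query lower bounds \cite{dkpz}; see \cite{ridge} for related bandit problems.
Our block construction is modeled on concatenated codes \cite{forney}.

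\section{Conclusion}

Small action gaps make policy search at high frequency far cheaper than its number of decisions suggests, but they do not make it independent of frequency.
With controlled drift, the cost is $\omega^{(1+o(1))C}$ episodes, and neither rescaling nor adaptive exploration lowers the exponent.
With controlled volatility, it can be exponential in $\omega$.

These are worst-case statements.
Our hard instances depend on $h$, and the class $\Pi$ need not contain an optimal policy.
We make no claim when both the dimension and the regularity of the rewards are held fixed.
We also leave open the exact high-frequency regret at finite capacity, and the exact growth rate in $T$ at a fixed frequency.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Learning at Capacity}

Here we prove the statements of Section \ref{s:learning}.
We will use one estimate repeatedly.
If $x_1,\dots,x_\ell$ are martingale differences with conditional variances at most $\nu$, then
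\begin{equation}
\label{eq:ej}
\E[e_j(x)^2]\le\binom{\ell}{j}\nu^j\le\frac{(\ell\nu)^j}{j!}.
\end{equation}
This follows by induction from $e_j(x_1,\dots,x_{k+1})=e_j(x_1,\dots,x_k)+x_{k+1}e_{j-1}(x_1,\dots,x_k)$, whose two terms are orthogonal.

\begin{proof}[Proof of Lemma \ref{lem:ratios}]
Given $X_{t_k}$, let $P_k^a$ be the law of the path on $[t_k,t_{k+1}]$ under action $a$.
Put $\bar P_k:=\sum_a\mu(a)P_k^a$ and
\[
S_k:=\sum_a\pi_k(a)\frac{\dd P_k^a}{\dd\bar P_k}-1 .
\]
Path segments are generated by the kernels $\bar P_k$ under exploration, and by $\sum_a\pi_k(a)P_k^a$ under $\pi$.
This gives (i) and the zero mean in (iii).
By Bayes' rule, the exploratory actions are independent given $X$, with $\Prob(A_k=a\mid X)=\mu(a)\,\dd P_k^a/\dd\bar P_k$.
This gives (ii).

For the moments, let $X$ solve the SDE on $[t_k,t_{k+1}]$ with the Lipschitz drift $\sum_a\mu(a)b(\cdot,\cdot,a)$, and write $\E_0$ for the corresponding expectation.
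Let $\xi_a:=\int\langle\Gamma(t,X_t)(a-\bar a),\dd B_t\rangle$, and let $\mathcal E_a$ be its stochastic exponential.
By Girsanov's theorem and uniqueness in law, $P_k^a$ is the law of $X$ under the density $\mathcal E_a$.

The integrand of $\xi_a$ is bounded by $LR_\mu$, and $\mathcal E_a-1-\xi_a=\int(\mathcal E_a-1)\,\dd\xi_a$.
By the Burkholder--Davis--Gundy inequality, in every $L^p$,
\[
\xi_a=O(h^{1/2}),\qquad\mathcal E_a=1+\xi_a+O(h),\qquad\mathcal E_a^{-1}=O(1).
\]
Let subscripts $\mu$ and $\pi$ denote averages over $a\sim\mu$ and $a\sim\pi_k$.
Since $\xi_\mu=0$, both $\mathcal E_\mu$ and $\mathcal E_\mu^{-1}$ are $1+O(h)$ in every $L^p$.
Under the density $\mathcal E_\mu$, the variable $S_k$ is the conditional expectation of $\mathcal E_\pi/\mathcal E_\mu-1$ given $X$.
By Jensen's inequality, its $p$th absolute moment is at most
\[
\E_0\big[|\mathcal E_\pi-\mathcal E_\mu|^p\,\mathcal E_\mu^{1-p}\big]=\E_0|\xi_\pi|^p+O(h^{(p+1)/2}),\qquad p=2,4 .
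\]
As $\E_0\xi_\pi^2\le L^2R_\mu^2h$ and $\E_0\xi_\pi^4=O(h^2)$, part (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
It suffices to prove the bound along an arbitrary sequence of admissible arrays with $H_0\to\infty$.
Pad $S$ with zeros to length $H_0$, and let $\nu_k$ be the conditional variance of $S_k$.
Append the $H_0$ terms $\pm(\lambda^2/H_0-\nu_k)^{1/2}$, with fresh independent fair signs, and call the longer sequence $\tilde S$.
Averaging a multilinear polynomial over these signs sets the appended variables to zero.
By Jensen's inequality, it is enough to prove the bound for $\tilde S$.

The conditional variances of $\tilde S$ sum to exactly $\lambda^2$, and $\sum_k\E\tilde S_k^4\to0$.
Hence $\sum_k\tilde S_k^2\to\lambda^2$ and $\max_k|\tilde S_k|\to0$ in probability.
The same two facts give $\sum_k\tilde S_k\to\lambda Z$ in law, by the martingale central limit theorem \cite[Corollary 3.1]{hh}.
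Expanding the logarithm,
\[
\prod_k(1+\zeta\tilde S_k)=\exp\Big(\zeta\sum_k\tilde S_k-\frac{\zeta^2\lambda^2}{2}+o_{\Prob}(1)\Big),
\]
uniformly over complex $|\zeta|\le1$.
By Cauchy's formula, we obtain the joint convergence in law
\[
\prod_k(1+\tilde S_k)\to e^{\lambda Z-\lambda^2/2},\qquad e_j(\tilde S)\to\frac{\lambda^j\He_j(Z)}{j!}\quad(j\le d).
\]
The product has second moment at most $e^{2\lambda^2}$, and each $e_j(\tilde S)$ is bounded in $L^2$ by \eqref{eq:ej}.
By uniform integrability, the $L^1$ error converges to $\mathsf E_d(\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
Let $u_0,u_1,\dots$ be the Hermite functions.
They form an orthonormal basis of $L^2(\R)$ and satisfy $\mathcal Hu_j=(2j+1)u_j$, where $\mathcal H:=-\partial_z^2+z^2$.
The first $d+1$ of them span $\{p\phi:\deg p\le d\}$.
From $\|u_j'\|_2^2+\|zu_j\|_2^2=2j+1$, we get
\begin{equation}
\label{eq:uj}
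\|u_j\|_1+\|u_j\|_\infty\le K\sqrt{j+1}.
\end{equation}

Put $s:=d^{-1/6}$, $\varrho:=\sqrt{2d+1}$, and $k_x(z):=s^{-1}\phi((z-x)/s)$.
In the variable $y=(z-x)/s$,
\[
\mathcal H-x^2=-s^{-2}\partial_y^2+2xs\,y+s^2y^2 .
\]
Since $s^{-2}=s\sqrt d$, each of the three coefficients is at most $2s(|x|+\sqrt d)$ in size.
So, for every integer $\ell\ge1$, we have $\|(\mathcal H-x^2)^\ell k_x\|_2\le K_\ell\,s^{-1/2}(s(|x|+\sqrt d))^\ell$.
By the symmetry of $\mathcal H$,
\begin{equation}
\label{eq:quasi}
|\langle k_x,u_j\rangle|\le K_\ell\,s^{-1/2}\Big(\frac{s(|x|+\sqrt d)}{|2j+1-x^2|}\Big)^{\ell}.
\end{equation}
We take $\ell=126$, so that $(s/\delta)^\ell=d^{-3}$.

\textbf{Part (a).}
Let $|x|\le\varrho-\delta$ and $j>d$.
The fraction in \eqref{eq:quasi} is at most $s/(\sqrt{2j+1}-|x|)$.
This is always at most $s/\delta$, and it is at most $2s/\sqrt j$ when $j>8d$.
Let $P_d$ be the projection onto the span of $u_0,\dots,u_d$.
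By \eqref{eq:uj},
\[
\|k_x-P_dk_x\|_1\le Ks^{-1/2}\Big(d^{3/2}d^{-3}+\sum_{j>8d}\sqrt j\,(2s/\sqrt j)^\ell\Big)\le\frac Kd .
\]
Now $\phi(\cdot-\lambda)=\E k_\xi$ for $\xi:=\lambda+\sqrt{1-s^2}\,Z$.
Choosing $p\phi:=\E[\mathbf 1\{|\xi|\le\varrho-\delta\}P_dk_\xi]$ gives
\[
\mathsf E_d(\lambda)\le\Prob(|\xi|>\varrho-\delta)+K/d .
\]
The lower tail of $\xi$ contributes $O(1/d)$.
The upper tail is $\Phi(\lambda-\sqrt{2d})+O(\delta)$, because $\Phi$ is Lipschitz and $\sup_x|\Phi(cx)-\Phi(x)|=O(|c-1|)$ as $c\to1$.

\textbf{Part (b).}
Let $x\ge\varrho+\delta$ and $j\le d$.
The fraction in \eqref{eq:quasi} is now at most $s/(x-\varrho)$.
Define
\[
g_1(z):=\int_{\varrho+\delta}^\infty k_x(z)\,\dd x=\Phi\Big(\frac{z-\varrho-\delta}{s}\Big),\qquad g_2:=\sum_{j\le d}\Big(\int g_1u_j\Big)u_j .
\]
Integrating \eqref{eq:quasi} over $x$ gives $|\int g_1u_j|\le Ks^{-1/2}d^{-3}$.
Hence $\|g_2\|_\infty\le K/d$, by \eqref{eq:uj}.
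By construction, $g_1-g_2$ integrates to zero against $p\phi$ whenever $\deg p\le d$.

Set $g:=2\delta+(1-4\delta)(g_1-g_2)$.
This function is Lipschitz, satisfies \eqref{eq:orth}, has $\E g(Z)=2\delta$, and takes values in $[\delta,1-\delta]$ for large $d$.
Finally,
\[
\E g(\lambda+Z)=\Phi\Big(\frac{\lambda-\varrho-\delta}{\sqrt{1+s^2}}\Big)+O(\delta)=\Phi(\lambda-\sqrt{2d})+O(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:concat}]
Choose $\gamma>0$ with $(1+\gamma)(1+4\gamma)<1+\varepsilon$.
Put $v:=(1+\gamma)L^2R^2$, and choose $\mu$ with $L^2R_\mu^2<v$.
For a large constant $\lambda\ge1$, to be fixed below, let
\[
H_0:=\Big\lfloor\frac{\lambda^2}{vh}\Big\rfloor,\qquad d:=\Big\lceil\frac{(1+\gamma)\lambda^2}{2}\Big\rceil,\qquad D:=\lceil50\lambda^2\rceil .
\]
Split the decisions into $J:=\lceil H/H_0\rceil$ consecutive blocks of at most $H_0$ steps.
In the variables of one block, define
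\[
F_0:=F_{d,\lambda},\qquad F_D:=\sum_{j\le D}e_j-F_0,\qquad F_\ell:=e_\ell\quad(\ell>D),
\]
and $F_\ell:=0$ for $0<\ell<D$.
Then $\sum_\ell F_\ell(x)=\prod_k(1+x_k)$ and $\deg F_\ell\le d+\ell$.

\textbf{One block.}
Condition on the path before a block.
By Lemmas \ref{lem:ratios} and \ref{lem:block}, for small $h$, the polynomial $F_0(S)$ is within $\epsilon:=\mathsf E_d(\lambda)+1/\lambda$ of the block's product in conditional $L^1$.
That product is nonnegative with conditional mean one.
For $\ell>D$, estimate \eqref{eq:ej} bounds the conditional $L^1$ norm of $F_\ell(S)$ by $\lambda^\ell/\sqrt{\ell!}\le(e\lambda^2/\ell)^{\ell/2}\le4^{-\ell}$.
So the conditional $L^1$ norms of the $F_\ell(S)$ are at most
\[
n_0:=1+\epsilon,\qquad n_D:=\epsilon+4^{-D},\qquad n_\ell:=4^{-\ell}\quad(\ell>D),
\]
and $n_\ell:=0$ otherwise.
By Lemma \ref{lem:edge}(a), $\epsilon\to0$ as $\lambda\to\infty$.
We may therefore fix $\lambda$ so large that $d\le(1+2\gamma)\lambda^2/2$ and
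\[
\sum_\ell e^{\ell/\lambda^2}n_\ell\le1+\epsilon+e^{51}(\epsilon+4^{-D})+\sum_{\ell>D}(e/4)^\ell\le e^{\gamma/2}.
\]

\textbf{All blocks.}
With $x^{(i)}$ denoting the variables of block $i$, set
\[
F(x):=\sum_{\ell_1+\dots+\ell_J\le\gamma\lambda^2J}\ \prod_{i=1}^JF_{\ell_i}(x^{(i)}).
\]
Without the constraint on $\sum_i\ell_i$, this sum would equal $\prod_k(1+x_k)$.
Conditioning successively on the blocks,
\[
\E\Big|\prod_k(1+S_k)-F(S)\Big|\le\sum_{\ell_1+\dots+\ell_J>\gamma\lambda^2J}\ \prod_in_{\ell_i}\le e^{-\gamma J}\Big(\sum_\ell e^{\ell/\lambda^2}n_\ell\Big)^J\le e^{-\gamma J/2}.
\]
This tends to zero, since $J=(1+o(1))\,2(1+\gamma)C/\lambda^2\to\infty$.

It remains to bound the second moment.
The $I_k$ are martingale differences, for the filtration that includes actions, with conditional variances at most $1/\min_a\mu(a)$.
By \eqref{eq:ej}, the conditional $L^2$ norm of $F_\ell(I)$ on a block is at most $K(K\omega)^{(d+\ell)/2}$, with $K$ independent of $\ell$, $T$, and $h$.
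The sum defining $F$ has at most $2^{J+\gamma\lambda^2J}$ terms.
In each of them,
\[
\sum_i(d+\ell_i)\le J(1+4\gamma)\lambda^2/2=(1+o(1))(1+\gamma)(1+4\gamma)C .
\]
By successive conditioning and Minkowski's inequality,
\[
\E[F(I)^2]\le e^{O(C)}\omega^{(1+o(1))(1+\gamma)(1+4\gamma)C}.
\]
As $e^{O(C)}=\omega^{o(C)}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:select}]
The return is a function of $X$.
By Lemma \ref{lem:ratios}(i) and (ii), the statistic in step 2 estimates $F_{\eta^\pi}(z_i)$ with bias
\[
\E\Big[\Big(F(S)-\prod_k(1+S_k)\Big)\big(\mathbf 1\{G\le z_i\}-\tfrac12\big)\Big],
\]
which is at most $\epsilon/2$ in size.
Its variance is at most $W$.
By Chebyshev's inequality, the average of $\lceil4W/\delta^2\rceil$ copies is within $\delta$ of its mean with probability at least $3/4$.
Take the median of $\lceil8\log(q|\Pi|/\delta)\rceil$ such averages.
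By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every $\hat F_i^\pi$ is within $\epsilon/2+\delta$ of $F_{\eta^\pi}(z_i)$.

Now $\rho_\beta(\eta)=\int_0^1\beta((F_\eta(z),\infty))\,\dd z$.
The integrand is monotone with values in $[0,1]$, so its Riemann sum errs by at most $\delta$.
On the event above, every score in step 3 is thus within $\beta^*(\epsilon/2+\delta)+\delta$ of $\rho_\beta(\eta^\pi)$.
The regret is at most twice this on the event, and at most one off it.
\end{proof}

\subsection{Hard Instances}

Here we prove Proposition \ref{prop:converse}.
Draw $w_0,\dots,w_{H-1}$ independently from $\mu^\star$, so that $\E w_k=0$ and $|w_k|=R$.
For $A\in\A^H$, put
\[
x(w,A):=\frac{\sqrt{2C}}{HR^2}\sum_k\langle w_k,A_k\rangle=\frac{Lh}{R\sqrt T}\sum_k\langle w_k,A_k\rangle .
\]
In particular, $x(w,w)=\sqrt{2C}$.
We let the learner run its output $\hat\pi$ in one further episode, so that $\E[\eta^{\hat\pi}((0,1])]=\Prob(G_{N+1}>0)$.

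We first study an idealized interaction.
In a \emph{blind experiment}, each state path is generated from the actions by a mechanism that does not depend on $w$.
Given all that precedes it, the return of an episode with actions $A$ is Bernoulli with mean $\E g(x(w,A)+Z)$, where the expectation is over $Z$ only.

\begin{lemma}
\label{lem:blind}
Under the hypotheses of Proposition \ref{prop:converse}, every learner in a blind experiment satisfies
\[
\Prob(G_{N+1}=1)\le\E g(Z)+\Big(\frac{2(N+1)}{\theta}\Big)^{1/2}\Big(\frac{4C}{H}\Big)^{(d+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi(x):=\E g(x+Z)-\E g(Z)$.
By \eqref{eq:orth}, $\psi(x)=\E[g(Z)\sum_{j>d}x^j\He_j(Z)/j!]$.
So, by Cauchy--Schwarz, $\psi(x)^2\le\sum_{j>d}x^{2j}/j!$.

For fixed $A$, the variable $x(w,A)$ is a sum of $H$ independent centered terms, each at most $\sqrt{2C}/H$ in size.
By convexity, its even moments are at most those of the corresponding sum of fair signs, and hence at most the Gaussian ones.
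That is, $\E_w[x(w,A)^{2j}]\le(2j-1)!!\,(2C/H)^j\le j!\,(4C/H)^j$.
Since $H\ge8C$,
\begin{equation}
\label{eq:psi}
\E_w[\psi(x(w,A))^2]\le2(4C/H)^{d+1}.
\end{equation}

Let $\Prob_w$ be the law of the $N+1$ episodes given $w$.
Let $\Prob_\circ$ be their law when every return is instead an independent Bernoulli variable with mean $\E g(Z)$.
For $p'\in[\theta,1-\theta]$, the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(p')$ is at most $2(p-p')^2/\theta$.
By the chain rule,
\[
\mathrm{KL}(\Prob_\circ\,\|\,\Prob_w)\le\frac2\theta\sum_{i=1}^{N+1}\E_\circ\big[\psi(x(w,A^{(i)}))^2\big],
\]
where $A^{(i)}$ are the actions in episode $i$.
The law $\Prob_\circ$ does not depend on $w$.
So, by \eqref{eq:psi}, the average of this bound over $w$ is at most $4(N+1)(4C/H)^{d+1}/\theta$.
Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

It remains to realize blind experiments, up to a small error, by fully observed MDPs.
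In both constructions, $N$, $H$, $T$, and $w$ are fixed while an auxiliary parameter is sent to its limit.
All estimates are uniform over learners and over $w$.

\begin{proof}[Proof of Proposition \ref{prop:converse} for smooth instances]
Let $(u,u')$ be a uniformly random orthonormal pair in $\R^n$.
Start from $X_0=0$ and, on $[t_k,t_{k+1})$, let
\[
\dd X_t=\frac LR\langle w_k,a\rangle\,u\,\dd t+\dd B_t .
\]
Assumption \ref{a:drift} holds with $\Gamma=Luw_k^\top/R$.
With $\chi$ denoting clipping to $[0,1]$, let
\[
f(y):=\chi\Big(1+\frac1\epsilon\Big[(1-\epsilon)\,g\Big(\frac{\langle u,y\rangle}{\sqrt T}\Big)-\Phi\Big(\frac{\langle u',y\rangle}{\sqrt T}\Big)\Big]\Big).
\]
Its Lipschitz constant depends only on $g$, $\epsilon$, and $T$.

Consider a reference experiment in which the learner is shown $N+1$ independent Brownian paths $\mathbf X$, whatever its actions, together with the returns $f(X_T)$.
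These paths have $P:=(N+1)H$ increments between decision times.
Let $\xi\in\R^{P\times2}$ collect their projections onto $u$ and $u'$.
The returns are functions of $\xi$.
By Girsanov's theorem, the true experiment is the reference one reweighted by
\[
\Lambda:=\prod_{i=1}^P\exp\big(\vartheta_i\xi_{i1}-\vartheta_i^2h/2\big),
\]
where $\vartheta_i$ is the value of $L\langle w_k,A_k\rangle/R$ during increment $i$.
As $|\vartheta_i|\le LR$, the second moment of $\Lambda$ is at most $e^{2C(N+1)}$.

Let $\Sigma$ be the Gram matrix of the increments.
In the reference experiment, given $\mathbf X$, the matrix $\xi$ has the law of $\Sigma^{1/2}O$, where $O$ is the upper-left $P\times2$ block of a Haar orthogonal matrix.
As $n\to\infty$, the matrix $\Sigma/n$ converges in probability to $h$ times the identity.
Also, $\sqrt n\,O$ converges in total variation to a matrix of independent standard Gaussians \cite{del}.
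So $(\mathbf X,\xi)$ is within $o(1)$, in total variation, of a pair in which $\xi$ has independent $\mathcal N(0,h)$ entries and is independent of $\mathbf X$.
The bound on the second moment of $\Lambda$ holds for this pair too.
By Cauchy--Schwarz, the two reweighted experiments are within $\epsilon$ in total variation once $n$ is large.

In the second of them, the learner sees pure noise, while its actions drive a hidden planar process.
Given the actions $A$ of an episode, the argument of $g$ has law $\mathcal N(x(w,A),1)$, and the value of $\Phi$ is an independent uniform variable.
Hence, with probability $1-\epsilon$, the return is that of a blind experiment.
Otherwise, it is uniform on $(0,1)$.

A learner in a blind experiment can simulate this replacement by itself.
So Lemma \ref{lem:blind} gives the bound on $\hat\pi$, with one $\epsilon$ for the replacement and one for the total variation error.
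The bound on $\eta^w$ follows by considering the learner that plays $w$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse} for low-dimensional instances]
The state is $(U,Y,V)\in\R\times\R^m\times\R$, with $Y_0=0$ and $V_0=0$.
The \emph{context} $U$ is constant in time, and $V$ records the path of $Y$.
Fix a small $\kappa>0$.
Constants implicit in $O(\kappa)$ may depend on $H$, $T$, $L$, and $\A$.

\textbf{Step 1: the recorder.}
Divide each decision interval into equal subintervals of length $\Delta$, making $M:=T/\Delta$ in all.
Let $k(i)$ be the decision interval containing subinterval $i$, and put $y_i:=Y_{i\Delta}-Y_{(i-1)\Delta}$.
For small $\Delta$, with Wiener probability at least $1-\kappa$,
\begin{equation}
\label{eq:qv}
\max_i|y_i|\le\kappa\qquad\text{and}\qquad\max_k\Big\|\sum_{i:\,k(i)=k}y_iy_i^\top-h\,\mathrm{Id}\Big\|_{\mathrm{op}}\le\kappa .
\end{equation}
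Next, choose disjoint closed cubes $Q_1,\dots,Q_D$ of diameter at most $\kappa/(2M)$, and $\Delta'\in(0,\Delta)$, with the following property.
With Wiener probability at least $1-\kappa$, for each $i$, the path $Y$ stays in a single cube during $[i\Delta-\Delta',i\Delta]$.
Slightly shrunken cells of a fine grid on a large box will do, by path continuity.

Let $\iota$ be a bounded Lipschitz function equal to $j$ on $Q_j$.
Set $\dd V_t=c(D+1)^i\iota(Y_t)\,\dd t$ on the $i$th of these windows, and $\dd V_t=0$ elsewhere.
Here $c>0$ is so small that this drift is bounded by one and is $1$-Lipschitz.
On the event just described, the digits of $V_T/(c\Delta')$ in base $D+1$ name the cubes visited.
So there are functions $\hat y_i$ of $V_T$ such that, on this event,
\begin{equation}
\label{eq:decode}
\sum_i|\hat y_i-y_i|\le\kappa .
\end{equation}

\textbf{Step 2: the MDP.}
Let $U$ be uniform on $\{1,\dots,N'\}$.
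For each $u$ in this set, draw fair signs $s_1(u),\dots,s_M(u)$ and a uniform threshold $\tau(u)\in[0,1]$, all independently.
Extend these functions to $\R$ by linear interpolation, keeping them constant outside $[1,N']$.
On subinterval $i$, let
\[
\dd Y_t=Ls_i(U)\,a\,\dd t+\dd B_t .
\]
Assumption \ref{a:drift} holds, and this drift is bounded by $LR$ and is $2LR$-Lipschitz.
The terminal reward is
\[
f:=\mathbf 1\Big\{\tau(U)\le g\Big(\frac1{R\sqrt T}\sum_is_i(U)\langle w_{k(i)},\hat y_i\rangle\Big)\Big\}.
\]
The $N+1$ contexts are distinct with probability at least $1-(N+1)^2/N'$.
Taking $N'$ large, at a cost of $\epsilon/2$ in total variation, we may assume that the signs and the threshold are drawn afresh in every episode.
The paths are then generated by a mechanism that does not depend on $w$.

\textbf{Step 3: the law of the return.}
Condition on the earlier episodes, the context, and the learner's randomness.
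The actions are then adapted functions of $Y$.
Given the signs, the density of $Y$ with respect to Wiener measure is
\[
\prod_i\exp\Big(Ls_i\langle A_{k(i)},y_i\rangle-\tfrac12L^2|A_{k(i)}|^2\Delta\Big).
\]
This has two consequences.
First, the density has second moment at most $e^{2C}$, so \eqref{eq:qv} and \eqref{eq:decode} hold with probability at least $1-e^C\sqrt{2\kappa}$.
Second, given the path, the signs are independent with means $\tanh(L\langle A_{k(i)},y_i\rangle)$.

Fix a path satisfying \eqref{eq:qv} and \eqref{eq:decode}, and consider
\[
\frac1{R\sqrt T}\sum_is_i\langle w_{k(i)},y_i\rangle .
\]
Its terms are conditionally independent and of size $O(\kappa)$.
By \eqref{eq:qv} and $|\tanh z-z|\le|z|^3$, its conditional mean is $x(w,A)+O(\kappa)$.
Since $|w_k|=R$, its conditional variance is $1+O(\kappa)$.
By the Berry--Esseen theorem, its conditional law is within $O(\kappa)$ of $\mathcal N(x(w,A),1)$ in Kolmogorov distance.
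By \eqref{eq:decode}, the same is true with $\hat y_i$ in place of $y_i$.

The function $g$ is bounded and continuous, and $|x(w,A)|\le\sqrt{2C}$.
Therefore, given the path, the return is Bernoulli with mean $\E g(x(w,A)+Z)+o(1)$, uniformly as $\kappa\downarrow0$.
Now couple the $N+1$ episodes one at a time.
For small $\kappa$, the whole interaction is within $\epsilon$ of a blind experiment in total variation.
Both bounds follow as in the smooth case.
\end{proof}

\subsection{The Action Capacity}

We now prove the theorems of Section \ref{s:capacity}.

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
For the first limit, take $\mu$ and $F$ from Proposition \ref{prop:concat}, with $\varepsilon/2$ in place of $\varepsilon$.
We have $\log|\Pi|\le\omega T\log|\A|=\omega^{o(C)}$.
So, for each fixed $\delta$, the budget $\omega^{(1+\varepsilon)C}$ eventually meets the condition of Proposition \ref{prop:select}.
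The regret is then eventually at most $2\beta^*(2\delta)+3\delta$.
Let $\delta\downarrow0$.

For the second limit, take $\Pi=\A^H$ and $d:=\lfloor(1-\varepsilon/2)C\rfloor$.
Apply Proposition \ref{prop:converse} to the function $g$ of Lemma \ref{lem:edge}(b), with $\theta=\epsilon=d^{-1/7}$.
Since $\sqrt{2C}-\sqrt{2d}\to\infty$, we have $\E[\eta^w(\{1\})]\to1$.
For $N\le\omega^{(1-\varepsilon)C}$,
\[
\frac{N+1}{\theta}\Big(\frac{2L^2R^2}{\omega}\Big)^{d+1}\le e^{O(C)}\omega^{-\varepsilon C/2}\to0 .
\]
Hence $\E[\eta^{\hat\pi}((0,1])]\to0$, uniformly over learners.
Every law $\eta$ on $[0,1]$ satisfies
\[
1-\beta^*\big(1-\eta(\{1\})\big)\le\rho_\beta(\eta)\le\beta^*\big(\eta((0,1])\big).
\]
By Markov's inequality, $\E\rho_\beta(\eta^w)\to1$ and $\E\rho_\beta(\eta^{\hat\pi})\to0$.
The worst-case regret is at least the average regret over the random MDP, so it tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
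For the first claim, we may assume $\alpha\ge d_0+2$, by enlarging $K$.

Let $d:=\lceil\alpha\rceil-2$ and $\lambda>\sqrt{2C}$.
Choose $\mu$ with $L^2R_\mu^2<v:=\lambda^2/T$, and run the learner with $F=F_{d,\lambda}$.
By Lemmas \ref{lem:ratios} and \ref{lem:block}, with $H_0=H$, the $L^1$ error of $F$ is at most $\mathsf E_d(\lambda)+o(1)$.
By \eqref{eq:ej}, $\E[F(I)^2]=O(\omega^d)$.
Also, $\log|\Pi|=O(\omega)$ and $d+1<\alpha$, so Proposition \ref{prop:select} applies eventually for every fixed $\delta$.
Here $\beta^*(x)\le x$, and thus $\limsup_{h\downarrow0}\Reg(\omega^\alpha)\le\mathsf E_d(\lambda)$.
Applying Lemma \ref{lem:edge}(a) and letting $\lambda\downarrow\sqrt{2C}$,
\[
\limsup_{h\downarrow0}\Reg(\omega^\alpha)\le\Phi(\sqrt{2C}-\sqrt{2d})+Kd^{-1/7}.
\]

Now let $d:=\lfloor\alpha\rfloor$, so that $\omega^\alpha(4C/H)^{d+1}\to0$.
The mean of a law $\eta$ on $[0,1]$ lies between $\eta(\{1\})$ and $\eta((0,1])$.
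So Proposition \ref{prop:converse}, with $\epsilon$ arbitrarily small, gives
\begin{equation}
\label{eq:lower}
\liminf_{h\downarrow0}\Reg(\omega^\alpha)\ge\E g(\sqrt{2C}+Z)-\E g(Z)
\end{equation}
for every $g$ satisfying its hypotheses.
By Lemma \ref{lem:edge}(b), the right side can be made at least $\Phi(\sqrt{2C}-\sqrt{2d})-Kd^{-1/7}$.
For both choices of $d$, we have $\sqrt{2d}=\sqrt{2\alpha}+O(\alpha^{-1/2})$.
The first claim follows.

For the second claim, note that \eqref{eq:lower} holds for every $\alpha>0$.
The function $\phi(\cdot-\sqrt{2C})-\phi$ is not a linear combination of $\He_1\phi,\dots,\He_d\phi$, and bounded Lipschitz functions separate integrable functions.
So some bounded Lipschitz $g$ satisfies \eqref{eq:orth} and makes the right side of \eqref{eq:lower} positive.
Both properties survive an increasing affine map that brings the values of $g$ into $[1/4,3/4]$.
\end{proof}

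\begin{proof}[Proof of Theorem \ref{thm:vol}]
Start from $(Y_0,V_0)=(0,0)$.
On $[t_k,t_{k+1})$, with a scalar Brownian motion $B$, let
\[
\dd Y_t=2^{-k/2}\varsigma_a\,\dd B_t,\qquad\dd V_t=2Y_t\,2^{-k/2}\varsigma_a\,\dd B_t .
\]
These coefficients are Lipschitz with linear growth.
By It\^o's formula,
\[
Y_T^2-V_T=h\sum_k2^{-k}\varsigma_{A_k}^2 .
\]
Since $\varsigma_0^2\neq\varsigma_1^2$, this number determines the action sequence.
So, for each $w\in\{0,1\}^H$, there is a terminal reward that equals one if $A=w$ and zero otherwise.
Take $r=0$, and draw $w$ uniformly.

Let the learner run $\hat\pi$ in one further episode.
The dynamics do not depend on $w$.
Until it first plays $w$, the learner therefore behaves as it would if all returns were zero.
So it plays $w$ in one of its $N+1$ episodes with probability at most $(N+1)2^{-H}$.
This bounds the expected return of $\hat\pi$, while the policy $w$ earns one.
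\end{proof}

\end{document}
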